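# Distinguishing sets in any dimension with Isolation Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Isolation Kernel has been analyzed in terms of its ability to tell two points apart. We ask how well it tells two *subsets* of a dataset apart, and find the exact worst case. When Voronoi sites are sampled at rate $q$, the squared feature distance between any two subsets is at least $q\prod_{j\ge0}\bigl(1-(1-q)^{2^j}\bigr)$ times the size of their symmetric difference. This holds for every dataset in every metric space, and the constant is optimal in Euclidean space. The worst case deteriorates with the number of dimensions up to $\log_2(1/q)$, and by at most a factor of two after that. We also determine how many partitionings make the Gram matrix nonsingular, up to a factor polynomial in $1/q$.

## 1 Introduction

Isolation Kernel (IK) [2, 3] draws a few sites from a dataset and measures the similarity of two points by the probability that they have the same nearest site. Ting, Washio, Zhu and Xu [1] argue that it escapes the curse of dimensionality. Their criterion is *distinguishability*: two distinct points should receive distinct feature vectors.

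Many uses of IK need more than this. Set kernels and distributional kernels [4, 5] compare sums of feature vectors, and an SVM takes linear combinations of them. Distinct vectors can cancel in a sum. This leads to the question: *how close together can IK place two different subsets of the data, and does this get worse in high dimensions?*

Our contributions are:

I. Finding the exact worst case over all datasets and dimensions. It depends only on the sampling rate $q$, through the generating function of the Thue–Morse sequence (Theorem 1).

II. Showing that there is a curse of dimensionality for sets, and that it stops at dimension $\log_2(1/q)$ (Theorem 2).

III. Proving that, at a fixed rate, order $\log n$ partitionings make the feature vectors of any $n$ points linearly independent, and that this many can be necessary (Theorem 3).

IV. Extending the analysis to a fixed number $\psi$ of sites. The same constant is asymptotically exact for $n^{1/2+\epsilon}\le\psi\le n/2$. For independent draws in $\mathbb R^d$, full rank is guaranteed when $\psi>\min(d,\log_2 n)$, and this threshold is sharp (Theorem 4).

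## 2 Related work

### 2.1 Distinguishing points, sets and distributions

Theorem 2 of [1] states that, with $t$ partitionings, two independent points have the same feature vector with probability at most $\psi^{-t}$. We do not use it. There are only $\psi^t$ possible vectors, so by Cauchy–Schwarz this probability is at least $\psi^{-t}$.

The closest statement to ours is that the Gram matrix of IK has full rank as $t\to\infty$. It appears in [1], and the full-rank claim is repeated in [6]. The supporting argument in [5] concerns hypersphere partitions, and it passes from the separation of pairs to linear independence. For Voronoi cells with sites drawn from the dataset, the statement can fail: the corners of a non-square rectangle with $\psi=2$ are a counterexample. Theorems 3 and 4 give conditions under which it holds.

Other guarantees for random partitions are asymptotic. Forest kernels can become characteristic as their cells shrink [7]. Majority voting in random Voronoi cells is consistent in every separable metric space [8]. We know of no earlier bound on the separation of sets by IK that is uniform over datasets.

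Several ideas in our proofs have precedents.

- Karpinski and Luby [9] showed that a polynomial over $\mathbb F_2$ with $m$ monomials, one of them constant, equals 1 on at least a $1/m$ fraction of inputs. Lemma 2 is an inequality of this type. It allows biased inputs and discounts monomials by degree, which removes the dependence on $n$.
- Its proof uses the parity property of symmetric matrices that underlies the all-ones theorem [10]. Its averaging step resembles Ryavec's argument for distinct subset sums [11].
- Our extremal dataset combines Prouhet's partition [12] with the XOR metric [13].
- Lemma 3 is related to short inclusion–exclusion formulas [14]. Theorem 2 uses a cone argument in the style of Stone [15].

### 2.2 Isolation Kernel

Let $D$ be a set of $n$ distinct points in a metric space. Each $y\in D$ ranks $D$ by distance from $y$, with ties broken by one fixed order on $D$.

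Given sites $Z\subseteq D$, the cell $\theta[x]$ of $x\in Z$ consists of the points of $D$ whose first-ranked site is $x$. We put $\theta[x]=\emptyset$ for $x\notin Z$. If $Z$ is empty, the partitioning has the single cell $D$.

**Definition 1** ([2, 3]). For random $Z$, Isolation Kernel is $K(x,y)=P(x\text{ and }y\text{ lie in the same cell})$.

Until Section 3.4, sites are sampled **at rate $q\in(0,1)$**: each point is a site independently with probability $q$. Thus $q$ plays the role of $\psi/n$.

With $t$ independent partitionings, the feature vector $\Phi(x)$ lists the indicators of $x$ in all their cells. Then $\langle\Phi(x),\Phi(y)\rangle/t\to K(x,y)$ almost surely.

## 3 Analyzing Isolation Kernel in terms of set distinguishability

For $X,Y\subseteq D$, define
$$
\Gamma(X,Y)=\lim_{t\to\infty}\frac1t\Bigl\|\sum_{x\in X}\Phi(x)-\sum_{y\in Y}\Phi(y)\Bigr\|^2
=\mathbb E\sum_{\text{cells }\theta}\bigl(|\theta\cap X|-|\theta\cap Y|\bigr)^2 .
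$$

**Definition 2.** The **set distinguishability** $\Delta_d(q)$ is the infimum of $\Gamma(X,Y)/|X\triangle Y|$ over all finite $D\subset\mathbb R^d$ and all distinct $X,Y\subseteq D$.

For a fixed continuous kernel, such as a Gaussian kernel, the corresponding infimum is zero even when $d=1$. Two nearby singletons show this.

Throughout, we write $a=1-q$, $L=\log_2(1/q)$ and
$$
T(z)=\prod_{j\ge0}\bigl(1-z^{2^j}\bigr),\qquad
\tau_k(q)=q\prod_{j=0}^{k-1}\bigl(1-a^{2^j}\bigr),\qquad
\tau(q)=q\,T(a).
$$
The coefficients of $T(z)=1-z-z^2+z^3-\cdots$ are the Thue–Morse signs. For $q\le1/2$,
$$
\log_2(1/\tau(q))=\tfrac12L^2+\tfrac32L+O(1). \tag{1}
$$
All proofs, including that of (1), are in Appendix A.

### 3.1 IK has set distinguishability in every dimension

We begin with the dataset that turns out to be the hardest. For $k\ge1$, let
$$
B_k=\prod_{j=0}^{k-1}\{0,2^{j/2}\}\subset\mathbb R^k .
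$$
Let $X_k$ and $Y_k$ be the vertices of this box with an even and an odd number of nonzero coordinates, respectively.

The $j$-th *block* of a vertex $x$ is the set of $2^j$ vertices whose last coordinate of disagreement with $x$ is $j$. Call $x$ *isolated* if it is a site and each of its $k$ blocks contains a site.

**Lemma 1.** On $D=B_k$, the cell of an isolated vertex is a singleton. Every other cell contains equally many points of $X_k$ and $Y_k$. Hence $\Gamma(X_k,Y_k)=2^k\tau_k(q)$.

To show that no dataset does worse, we count the cells that contain an odd number of points of $X\triangle Y$. Such a cell cannot be balanced.

Let $A_{xy}$ be the set of points that $y$ ranks strictly before $x$. For $x\in S\subseteq D$, put
$$
W_{x,S}(z)=\sum_{y\in S}z^{|A_{xy}|},\qquad
p_{x,S}(q)=\frac{q}{\prod_{j\ge0}W_{x,S}(a^{2^j})}.
$$

**Lemma 2.** Let $S\subseteq D$ have $s\ge1$ points.

(a) If $x\in S'\subseteq S$, then $P\bigl(|\theta[x]\cap S'|\text{ is odd}\bigr)\ge p_{x,S}(q)$.

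(b) $\bigl(\prod_{x\in S}p_{x,S}(q)\bigr)^{1/s}\ge \tau(q)/T(a^s)\ge\tau(q)$.

Part (a) is weak when $x$ is a hub, that is, when many points rank it highly. Part (b) shows that hubs cannot spoil the average.

**Theorem 1.** For every finite metric space $D$ and all $X,Y\subseteq D$ with $s=|X\triangle Y|\ge1$,
$$
\Gamma(X,Y)\ \ge\ \frac{\tau(q)}{T(a^s)}\,s\ \ge\ \tau(q)\,s .
$$
The same bounds hold for the expected number of cells that meet $X\triangle Y$ in an odd number of points. The first inequality is an equality for $X_k,Y_k\subset B_k$, for every $k$ and $q$. Consequently
$$
\inf_d\Delta_d(q)=\tau(q).
$$

**Corollary 1.** Give $D$ arbitrary binary labels, and predict in each cell the majority label of its points. The supremum of the expected training error, over all datasets and labelings, is $(1-\tau(q))/2$. At $q=1/2$ this is the Prouhet–Thue–Morse constant $0.412454\ldots$

In summary, **IK separates any two subsets of the data by a guaranteed amount per differing point, and this amount depends only on the sampling rate.**

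### 3.2 The curse of dimensionality stops at dimension $\log_2(1/q)$

For $x\in S\subseteq D$, define
$$
F_{x,S}(Z)=\#\{y\in S: A_{xy}\cap Z=\emptyset\}\bmod 2 .
$$
When $x$ is a site, this is the parity of $|\theta[x]\cap S|$. The dimension limits the number of extra sites needed to make it odd.

**Lemma 3.** Suppose $Z_0\subseteq Z_1$ and $F_{x,S}(Z_1)=1$. Then there is $J\subseteq Z_1\setminus Z_0$ such that:

- $F_{x,S}(Z_0\cup J)=1$;
- $J=A_{xy}\cap(Z_0\cup J)$ for some $y\in S$;
- $|J|\le\log_2|S|$, and also $|J|\le d$ if $D\subset\mathbb R^d$.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $d\ge1$ and $q\le1/2$,
$$
\max\Bigl\{6^{-d^2},\ \frac{c\,q}{L^2}\Bigr\}\,\tau_d(q)\ \le\ \Delta_d(q)\ \le\ \tau_d(q).
$$
In particular:

- for fixed $d$, $\Delta_d(q)$ has order $q^{d+1}$;
- for $d\le L$, $\log_2(1/\Delta_d(q))=dL-d^2/2+O(L)$;
- for $d\ge L$, $\tau(q)\le\Delta_d(q)\le2\tau(q)$.

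Table 1 shows the saturation.

*Table 1: Values of $\tau_d(q)$.*

| $q$ | $d=1$ | $d=2$ | $d=4$ | $d=8$ | $d=\infty$ |
|---|---|---|---|---|---|
| 0.5 | 0.250 | 0.188 | 0.175 | 0.175 | 0.175 |
| 0.1 | $1.0\cdot10^{-2}$ | $1.9\cdot10^{-3}$ | $3.7\cdot10^{-4}$ | $2.9\cdot10^{-4}$ | $2.9\cdot10^{-4}$ |
| 0.01 | $1.0\cdot10^{-4}$ | $2.0\cdot10^{-6}$ | $6.1\cdot10^{-9}$ | $8.5\cdot10^{-11}$ | $7.8\cdot10^{-11}$ |

### 3.3 The role of $t$

The same constant governs the rank of the finite feature map.

**Theorem 3.** Let $q\le1/2$, $\tau=\tau(q)$ and $\delta\in(0,1)$.

(a) For every $n$-point metric space $D$, if
$$
t\ \ge\ \frac{51}{q\tau}\ln\frac{36n}{q\tau\delta},
$$
then the vectors $\Phi(x)$, $x\in D$, are linearly independent with probability at least $1-\delta$.

(b) For every $m\ge2$, there is a set of $m2^{\lceil L\rceil}$ points in $\mathbb R^{\lceil L\rceil}$ with the following property. If $t\le\frac{q}{16\tau}\ln m$, its feature vectors are linearly dependent with probability at least $1-e^{-\sqrt m}$.

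Thus, for large $n$, **the worst-case number of partitionings needed for full rank is $2^{L^2/2+O(L)}\log n$, in every dimension $d\ge L$.** Once the rank is full, every labeling of $D$ is linearly separable in feature space.

### 3.4 The role of $\psi$

Two schemes with a fixed number of sites occur in [1]. Its definition of IK uses a uniform $\psi$-element subset of $D$, and its analysis uses $\psi$ independent draws. We treat both, with $q=\psi/n$.

**Theorem 4.**

(a) Let $Z$ be a uniform $\psi$-element subset of $D$. Fix $\epsilon>0$, and let $n\to\infty$ with $n^{1/2+\epsilon}\le\psi\le n/2$. Uniformly over metric spaces and subsets,
$$
\Gamma(X,Y)\ge(1-o(1))\,\tau(q)\,|X\triangle Y| .
$$
When $n$ is a power of two, $B_{\log_2n}$ attains this bound up to a factor $1+o(1)$.

(b) Let $Z$ consist of $\psi$ independent uniform draws from $D$. Put $k=\lfloor\log_2n\rfloor$, or $k=\min(d,\lfloor\log_2n\rfloor)$ if $D\subset\mathbb R^d$. If $\psi>k$, then the Gram matrix of $K$ is nonsingular and $\Gamma(X,Y)\ge n^{-k-1}|X\triangle Y|$.

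(c) Under either scheme, if $\psi\le k$ then $\Gamma(X_k,Y_k)=0$ on $B_k$, and the Gram matrix is singular.

## 4 Discussion

The lower bound in Theorem 1 uses only the fact that each point ranks itself first. It therefore applies to fractional distances and to asymmetric dissimilarities with that property. This extra freedom creates no harder example than a Euclidean box. The box has no distance ties, so small perturbations of it are equally hard.

Our results concern Voronoi partitions and subsets of the data from which the sites are drawn. They do not address test error or the concentration of similarity values. Table 1 also shows that the worst case is very weak at small sampling rates, although it is independent of dimension.

Some gaps remain. The two bounds in each of Theorems 2 and 3 differ by factors polynomial in $1/q$. For a fixed number of sites below $n^{1/2+\epsilon}$, we do not determine the sharp constant. For sampling without replacement in that range, we prove only the obstruction in Theorem 4(c).

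## 5 Conclusions

The set distinguishability of Isolation Kernel has an exact dimension-free value, $q\prod_{j\ge0}(1-(1-q)^{2^j})$. A box with about $\log_2(1/q)$ dimensions comes within a factor of two of it, so further dimensions do almost no harm. The same constant gives the worst-case error of majority voting in random cells and controls the number of partitionings needed for full rank.

## Appendix A Proofs of Lemmas and Theorems

### A.1 Preliminaries

The following facts are immediate from the definition of $A_{xy}$.

- We have $A_{xx}=\emptyset$ and $x\notin A_{xy}$. If $y\ne x$, then $y\in A_{xy}$.
- If $x\in Z$, then $y\in\theta[x]$ exactly when $A_{xy}\cap Z=\emptyset$.
- For fixed $y$, the integers $|A_{xy}|$, $x\in D$, are distinct.

It follows that $F_{x,S}(D)=1$, and that $F_{x,S}(Z)$ does not depend on whether $x\in Z$. Also $1\le W_{x,S}(z)\le1+nz$ on $[0,1]$. So the product defining $p_{x,S}$ converges, and $0<p_{x,S}\le q$.

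**Estimates for $\tau$.** For integers $m\ge1$, we have $mq\,e^{-mq/2}\le1-e^{-mq}\le1-a^m\le mq$. Hence
$$
e^{-2^kq/2}\ \le\ \frac{\tau_k(q)}{2^{k(k-1)/2}\,q^{k+1}}\ \le\ 1. \tag{2}
$$
If $k\ge L$, then $\tau/\tau_k=T(a^{2^k})\ge T(1/e)>1/2$. Therefore
$$
\tau(q)\le\tau_k(q)\le2\tau(q)\qquad(k\ge L). \tag{3}
$$
Taking $k=\lceil L\rceil$ in (2) and (3) gives (1).

**Truncation.** Fix a set $S$ of size $s$ and an integer $R\ge1$. For $x\in S$, put
$$
S_x=\{y\in S:|A_{xy}|<R\},\qquad N_x=|S_x| .
$$
Then $x\in S_x$. Each $y$ belongs to at most $R$ of these sets, so
$$
\sum_{x\in S}N_x\le Rs. \tag{4}
$$

Call $y$ *stray* if $Z\ne\emptyset$ and none of the first $R$ points in its ranking is a site. This has probability at most $a^R$, both at rate $q$ and for a uniform subset of size $qn$. Every point of $\theta[x]\cap(S\setminus S_x)$ is stray.

Let $\operatorname{odd}(S)$ be the number of cells meeting $S$ in an odd number of points. Since cells are disjoint, each stray point affects at most one of them. Thus
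$$
\mathbb E\operatorname{odd}(S)\ \ge\ \sum_{x\in S}P\bigl(|\theta[x]\cap S_x|\text{ is odd}\bigr)-s\,a^R. \tag{5}
$$

Finally, $|\theta\cap X|-|\theta\cap Y|$ has the parity of $|\theta\cap(X\triangle Y)|$. Under any sampling scheme, therefore,
$$
\Gamma(X,Y)\ge\mathbb E\operatorname{odd}(X\triangle Y). \tag{6}
$$

### A.2 Proof of Lemma 1

The squared distance between two vertices is the sum of $2^j$ over the coordinates $j$ in which they differ. Let $z$ lie in the $j$-th block of $x$. Since $2^j>\sum_{i<j}2^i$, a vertex $y$ ranks $x$ before $z$ exactly when $y_j=x_j$.

So the cell of a site $x$ is the face of the box obtained by fixing $y_j=x_j$ for each $j$ whose block contains a site. This face is a singleton exactly when $x$ is isolated. Otherwise, flipping a free coordinate matches its even and odd vertices. The same matching applies to the whole box when $Z=\emptyset$.

The blocks of $x$ are disjoint and exclude $x$, so $x$ is isolated with probability $\tau_k(q)$. ∎

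### A.3 Proof of Lemma 2

(a) Since $W_{x,S'}\le W_{x,S}$, it suffices to treat $S'=S$. Abbreviate $A_y=A_{xy}$, $F=F_{x,S}$ and $W=W_{x,S}$.

For $b\in(0,1)$, let $f(b)=P(F(Z)=1)$ when each point is *omitted* from $Z$ independently with probability $b$. We claim that
$$
f(b^2)\le W(b)\,f(b). \tag{7}
$$

Let $Z,Z'$ be two independent samples of this kind. Their union omits each point with probability $b^2$. Put $C=\{y\in S:A_y\cap Z=\emptyset\}$, and define a symmetric matrix indexed by $C$:
$$
M_{yy'}=\mathbf 1\bigl(A_y\cap A_{y'}\cap Z'=\emptyset\bigr).
$$
Its trace counts the $y\in S$ for which $A_y$ misses $Z\cup Z'$. So the trace has parity $F(Z\cup Z')$.

For $y\in S$, define the hybrid sample
$$
Z^y=(Z\setminus A_y)\cup(Z'\cap A_y).
$$
If $y\in C$, then $Z^y=Z\cup(Z'\cap A_y)$. The sum of row $y$ therefore counts the $y'\in S$ for which $A_{y'}$ misses $Z^y$, and it has parity $F(Z^y)$.

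The entries of a symmetric integer matrix sum to its trace modulo 2. Hence
$$
F(Z\cup Z')\equiv\sum_{y\in S}\mathbf 1(A_y\cap Z=\emptyset)\,F(Z^y)\pmod 2 .
$$

If the left side is 1, then some term on the right is 1. For fixed $y$, the sample $Z^y$ has the same law as $Z$ and is independent of $Z\cap A_y$. So the term indexed by $y$ equals 1 with probability $b^{|A_y|}f(b)$. A union bound proves (7).

Iterating (7) gives
$$
f(a^{2^m})\le f(a)\prod_{j<m}W(a^{2^j}).
$$
As $m\to\infty$, the left side tends to $F(D)=1$. The event $x\in Z$ is independent of $F(Z)$, so the probability in (a) equals $qf(a)\ge p_{x,S}(q)$.

(b) For fixed $y$, the exponents $|A_{xy}|$, $x\in S$, are $s$ distinct nonnegative integers. By the AM–GM inequality, for $z\in(0,1)$,
$$
\Bigl(\prod_{x\in S}W_{x,S}(z)\Bigr)^{1/s}
\le\frac1s\sum_{y\in S}\sum_{x\in S}z^{|A_{xy}|}
\le\frac{1-z^s}{1-z}.
$$
Multiply these inequalities over $z=a^{2^j}$, $j\ge0$. The product of the right sides is $T(a^s)/T(a)$, which proves (b). ∎

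### A.4 Proofs of Theorem 1 and Corollary 1

Let $S=X\triangle Y$. By (6), Lemma 2 and AM–GM,
$$
\Gamma(X,Y)\ge\mathbb E\operatorname{odd}(S)\ge\sum_{x\in S}p_{x,S}(q)\ge s\,\frac{\tau(q)}{T(a^s)}.
$$
For $s=2^k$, the right side is $2^k\tau_k(q)$, which is attained by Lemma 1. Since $\tau_k\to\tau$, Theorem 1 follows.

For the corollary, let $X,Y$ be the two label classes. The number of errors is
$$
\frac12\Bigl(n-\sum_\theta\bigl||\theta\cap X|-|\theta\cap Y|\bigr|\Bigr)\le\frac{n-\operatorname{odd}(D)}2 .
$$
So the expected error rate is at most $(1-\tau)/2$. On $B_k$ it equals $(1-\tau_k)/2$, by Lemma 1.

Write $T(z)=\sum_{i\ge0}(1-2\epsilon_i)z^i$, where $\epsilon_i\in\{0,1\}$ is the parity of the binary digit sum of $i$. Then $(1-\tau(1/2))/2=\sum_i\epsilon_i2^{-i-1}$, which is the Prouhet–Thue–Morse constant. ∎

### A.5 Proof of Lemma 3

Choose an inclusion-minimal $J\subseteq Z_1\setminus Z_0$ with $F_{x,S}(Z_0\cup J)=1$. For $I\subseteq J$, let $m_I$ count the $y\in S$ with $A_{xy}\cap(Z_0\cup J)=I$. Then
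$$
\sum_{I'\subseteq I}m_{I'}\equiv F_{x,S}\bigl(Z_0\cup(J\setminus I)\bigr)\pmod 2 .
$$
By minimality, the right side is 1 for $I=\emptyset$ and 0 otherwise. Möbius inversion shows that every $m_I$ is odd. In particular $m_J\ge1$ and $2^{|J|}\le|S|$.

Now let $D\subset\mathbb R^d$. For $z\in J$, the condition $z\in A_{xy}$ places $y$ in an open or closed half-space. As $D$ is finite, there is an affine function $g_z$ that is positive at the $y\in D$ with $z\in A_{xy}$, and negative at all other points of $D$. Since every $m_I$ is positive, all $2^{|J|}$ sign patterns of these functions occur.

Suppose $|J|>d$. Then some nontrivial combination $\sum_z\lambda_zg_z$ is constant. A sign pattern agreeing with the nonzero $\lambda_z$ makes this constant positive. The opposite pattern makes it negative, a contradiction. ∎

### A.6 Proof of Theorem 2

The upper bound is Lemma 1 with $k=d$. For the lower bounds, fix $S\subseteq D\subset\mathbb R^d$ of size $s\ge1$. By (6), it suffices to bound $\mathbb E\operatorname{odd}(S)/s$.

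**The factor $6^{-d^2}$.** Fix $x\in S$ and write $F=F_{x,S}$. Start with $U=\emptyset$ and visit the points $y\ne x$ in order of increasing distance from $x$. Add $y$ to $U$ if $A_{xy}\cap U=\emptyset$. At the end, $U$ meets every $A_{xy}$ with $y\ne x$. Hence $F(Z\cup U)=1$ for every $Z$.

If $z$ was added before $y$, then $|y-z|\ge|y-x|\ge|z-x|$. So $y$ and $z$ subtend an angle of at least $60^\circ$ at $x$. The corresponding unit vectors are at distance at least 1 from each other, and a volume comparison gives $|U|\le3^d$.

By Lemma 3, every $Z$ admits $J\subseteq U$ with $|J|\le d$ and $F(Z\cup J)=1$. There are at most $(3^d+1)^d\le4^{d^2}$ candidates for $J$. For each of them,
$$
P(F(Z\cup J)=1)=P(F(Z)=1\mid J\subseteq Z)\le q^{-d}P(F(Z)=1).
$$
A union bound and (2) give
$$
qP(F(Z)=1)\ge4^{-d^2}q^{d+1}\ge6^{-d^2}\tau_d(q).
$$
Summing over $x\in S$ proves this bound.

**The factor $cq/L^2$.** If $d\ge L$, Theorem 1 and (3) give $\Delta_d\ge\tau_d/2$. Assume $d<L$, and put $r=2^{-d}>q$.

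Couple samples $Z_0\subseteq Z_1$ at rates $q$ and $r$, independently across points. Fix $x\in S$ and write $F=F_{x,S_x}$, with $R$ to be chosen below.

If $F(Z_1)=1$, Lemma 3 gives a pair $(V,J)$ satisfying
$$
F(V)=1,\qquad |J|\le d,\qquad J=A_{xy}\cap V\ \text{ for some }y\in S_x,
$$
for which the event $\{Z_0=V\setminus J,\ J\subseteq Z_1\}$ occurs. For a fixed pair, this event has probability
$$
q^{|V|-|J|}(r-q)^{|J|}a^{n-|V|}\le(r/q)^d\,P(Z_0=V).
$$
Each $V$ belongs to at most $N_x$ such pairs. Hence
$$
P(F(Z_1)=1)\le N_x\,(r/q)^d\,P(F(Z_0)=1).
$$

Lemma 2(a), applied at rate $r$, gives $rP(F(Z_1)=1)\ge p_{x,S}(r)$. So at rate $q$,
$$
P\bigl(|\theta[x]\cap S_x|\text{ is odd}\bigr)\ge(q/r)^{d+1}\,\frac{p_{x,S}(r)}{N_x}.
$$
By Lemma 2(b) and (4), the geometric mean of $p_{x,S}(r)/N_x$ over $x\in S$ is at least $\tau(r)/R$. By (2) and (3),
$$
(q/r)^{d+1}\tau(r)\ge\tfrac12e^{-1/2}\,2^{d(d-1)/2}q^{d+1}\ge\tfrac14\tau_d(q).
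$$
Now (5) and AM–GM yield
$$
\frac{\mathbb E\operatorname{odd}(S)}s\ge\frac{\tau_d(q)}{4R}-a^R .
$$

Take $R=\lceil CL^2/q\rceil$ with a large absolute constant $C$. By (1), $a^R\le e^{-CL^2}\le\tau(q)/(8R)$. The right side above is then at least $\tau_d(q)/(8R)$, as required.

The three consequences follow from these bounds, (2), (3) and Theorem 1. ∎

### A.7 Proof of Theorem 3

(a) Put
$$
\ell=\ln\frac{36n}{q\tau\delta},\qquad R=\lceil2\ell/q\rceil,\qquad t_0=\lceil16R/\tau\rceil .
$$
Then $t_0\le17R/\tau\le51\ell/(q\tau)$. Further partitionings cannot lower the rank, so we may take $t=t_0$.

Let $S$ be nonempty. By Lemma 2(b) and (4), the geometric mean of $(N_x+R)/p_{x,S}$ is at most $2R/\tau$. So we can choose $x=x(S)\in S$ with
$$
t\,p_{x,S}\ge8(N_x+R).
$$

Let $V_i\subseteq\mathbb F_2^S$ be spanned by the indicators of $\theta[x]\cap S$ in the first $i$ partitionings. Let $e_x$ be the indicator of $\{x\}$. Call step $i$ a *success* if $e_x\in V_{i-1}$ or $V_i\ne V_{i-1}$.

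If $e_x\notin V_{i-1}$, some linear functional vanishes on $V_{i-1}$ and equals 1 at $e_x$. This functional is the sum of the coordinates in a set $S'$ with $x\in S'\subseteq S$. By Lemma 2(a), it is nonzero on the next cell with probability at least $p_{x,S}$. Thus every step succeeds with conditional probability at least $p_{x,S}$.

The number of successes therefore dominates a binomial variable with mean $tp_{x,S}$. By the Chernoff bound, it exceeds $N_x$ except with probability at most $e^{-tp_{x,S}/8}\le e^{-R}$.

If no point is ever stray, then $V_t$ is supported on $S_x$ and has dimension at most $N_x$. In that case, more than $N_x$ successes force $e_x\in V_t$.

Apply this to the deterministic sequence that starts at $S=D$ and repeatedly deletes $x(S)$. The total failure probability is at most
$$
ne^{-R}+tna^R\le\frac{18Rn}{\tau}e^{-qR}\le\frac{36n}{q\tau}e^{-qR/2}\le\delta .
$$
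Outside the failure event, each point $x$ has a mod-2 sum of cell indicators that is 1 at $x$ and 0 at every point deleted later. These $n$ vectors form a triangular basis of $\mathbb F_2^D$. The feature matrix therefore has an odd $n\times n$ minor, so it has rank $n$ over $\mathbb R$.

(b) Let $k=\lceil L\rceil$. Choose $u\in\mathbb R^k$ that is not orthogonal to any difference of two distinct vertices of $B_k$. Let $D$ be the union of the boxes $3^iu+\eta B_k$, for $1\le i\le m$.

For small $\eta>0$, each point ranks its own box first. Moreover, all points of one box rank the outside points identically. Indeed, the distances from $3^iu$ to the other points $3^ju$ are distinct. Within another box, the order is decided by the term linear in $\eta$, which orders its vertices by their inner products with $u$ or $-u$.

Give the even and odd vertices of one box the weights $+1$ and $-1$, and all other points weight 0. If the box has no site, it lies within one cell. If it has a site, Lemma 1 applies inside it. In both cases every cell has total weight zero, unless a vertex of this box is isolated.

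Harris's inequality [16] states that decreasing events under a product measure are positively correlated. Hence no vertex of the box is isolated with probability at least
$$
(1-\tau_k)^{2^k}\ge e^{-2^{k+1}\tau_k}\ge e^{-8\tau/q}.
$$
Here we used $\tau_k\le1/2$, $2^k\le2/q$ and (3).

The probability that this happens in all $t$ partitionings is at least $m^{-1/2}$, and then the weights give a linear dependence. These events are independent across boxes. At least one occurs with probability at least $1-(1-m^{-1/2})^m\ge1-e^{-\sqrt m}$. ∎

### A.8 Proof of Theorem 4

(a) Put $\lambda=\ln^3n$ and $R=\lceil\lambda/q\rceil$. By (1), $\ln(1/\tau)=O(\ln^2n)$, so $a^R\le e^{-\lambda}=o(\tau)$. Write $P_\psi$ for sampling a uniform $\psi$-subset and $P_q$ for sampling at rate $q$.

We first show that, if an event $E$ depends only on $Z\cap U$ with $u=|U|\le\lambda R^2$, then uniformly
$$
P_\psi(E)=(1+o(1))P_q(E)+o(\tau). \tag{8}
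$$

For large $n$, we have $u\le n^{1-\epsilon}$. The law $P_\psi$ is $P_q$ conditioned on $|Z|=\psi$. So a configuration on $U$ with $j$ sites has likelihood ratio
$$
\frac{P(\mathrm{Bin}(n-u,q)=\psi-j)}{P(\mathrm{Bin}(n,q)=\psi)} .
$$
The local limit theorem states that a binomial variable $B$ with mean $\mu$ and variance $\sigma^2$ satisfies
$$
\sigma P(B=i)=\varphi\bigl((i-\mu)/\sigma\bigr)+O(1/\sigma)
$$
uniformly, where $\varphi$ is the standard normal density. Both variances here are $(1+o(1))\psi a$, and $a\ge1/2$. The ratio is therefore at most $1+o(1)$ for every $j$. It is $1+o(1)$ when $|j-qu|\le h$, where $h=\sqrt\psi\,n^{-\epsilon/4}$.

Since $qu\le\psi n^{-\epsilon}$ and $h\ge n^{1/4}$, Bernstein's inequality bounds the $P_q$-probability of the other values of $j$ by
$$
2\exp\bigl(-h^2/(2qu+h)\bigr)\le\exp\bigl(-n^{\Omega(1)}\bigr)=o(\tau).
$$
This proves (8).

Now let $S=X\triangle Y$ be nonempty, and put $G=\{x\in S:N_x\le\lambda R\}$. By (4), $|G|\ge(1-1/\lambda)s$. Each $p_{x,S}$ is at most 1, so Lemma 2(b) gives $\prod_{x\in G}p_{x,S}\ge\tau^s$. By AM–GM,
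$$
\sum_{x\in G}p_{x,S}\ge|G|\,\tau^{s/|G|}\ge(1-o(1))\tau s .
$$
For $x\in G$, the event that $|\theta[x]\cap S_x|$ is odd depends only on the sites in $\{x\}\cup\bigcup_{y\in S_x}A_{xy}$. This set has at most $N_xR\le\lambda R^2$ points. Combining Lemma 2(a), (8), (5) and (6) proves the lower bound.

On $B_{\log_2n}$, Lemma 1 shows that $\Gamma/n$ for the even and odd vertices is the probability that a given vertex is isolated. Choose $k$ with $R\le2^k<2R$. Isolation requires that the vertex is a site and that its first $k$ blocks contain sites. By (8), this has probability $(1+o(1))\tau_k+o(\tau)$. Finally, $\tau_k=\tau/T(a^{2^k})=(1+o(1))\tau$.

(b) Fix $x\in S\subseteq D$. Condition on the set $Z_0$ of the first $\psi-k-1$ draws. Lemma 3 with $Z_1=D$ gives $J$ with $|J|\le k$ and $F_{x,S}(Z_0\cup J)=1$.

With probability at least $n^{-k-1}$, the remaining $k+1$ draws form exactly the set $J\cup\{x\}$, with repeats if necessary. Then $|\theta[x]\cap S|$ is odd. Hence $\mathbb E\operatorname{odd}(S)\ge n^{-k-1}|S|$, and (6) gives the stated bound.

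Suppose the Gram matrix is singular. Its entries are rational, so it has an integer null vector $w$ whose entries have greatest common divisor 1. Since
$$
w^\top Kw=\mathbb E\sum_\theta\Bigl(\sum_{y\in\theta}w_y\Bigr)^2,
$$
the vector $w$ sums to zero on every cell that can occur. The points at which $w$ is odd then form a nonempty set $S$ with $\operatorname{odd}(S)=0$ almost surely. This is a contradiction.

(c) Isolating a vertex of $B_k$ requires $k+1$ distinct sites. With $\psi\le k$, every cell is balanced by Lemma 1. So $\mathbf 1_{X_k}-\mathbf 1_{Y_k}$ is a null vector of the Gram matrix. ∎
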